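# The Price of an Unknown Horizon in Seeding the Voter Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the voter model, a user's influence depends on the time at which opinions are counted. Seeding algorithms either take this horizon as an input or send it to infinity. We determine the worst-case cost of not knowing it.

For every undirected, unweighted network on $n$ nodes, we compute in polynomial time a randomized adaptive seeding policy that is within a factor $O(\log^{3/2} n)$ of the optimum at all horizons simultaneously. The exponent is optimal: for fixed $\delta>0$ and every budget $2\le k\le n^{1-\delta}$, some network forces every policy to lose a factor $\Omega(\log^{3/2}n)$. Deterministic policies attain the same guarantee once $k=\Omega(\log^{3/2}n)$, but can be forced to lose a polynomial factor when $k=O(\log n)$. The upper bounds rest on a structural result: some list of $O(\log^{3/2}n)$ policies contains a near-optimal one for every horizon.

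## 1. Introduction

A word-of-mouth campaign often has access to only a small core set of users. In adaptive seeding [15], it spends part of its budget on these users to attract their friends, and the rest on the best friends who arrive. Horel and Singer [8] designed scalable algorithms for this problem when influence is linear. Their main example is the voter model, in which each user repeatedly copies the opinion of a random friend.

**The horizon.** The voter model defines one influence function for each horizon $t$, the number of steps after which opinions are counted. Horel and Singer point out that the designer does not control the diffusion. Most of their experiments use degrees, which describe influence in the long run, and they test finite horizons separately on two data sets. But a campaign rarely knows how many rounds of imitation will take place before its outcome matters.

**Warmup.** A wrong guess can be expensive. Take a star with $s$ leaves and a clique on $s+2$ nodes, and join one leaf to the clique. The node of highest degree is the best seed in the long run. After one step its influence is $3/2$, while that of the center of the star is $s-1/2$.

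In directed networks, hedging does not help either. Take a cycle on $n/2$ nodes, each of which copies its successor, and let $n/2$ further nodes copy one node of the cycle. At each horizon $t\ge 1$, one node has influence $n/2+1$ and all others have influence at most $1$. The good node moves around the cycle, so any random choice of one seed loses a factor $n/4$ at some horizon.

Friendship, however, is mutual. This leads to the following question.

> *In an undirected network, how well can one seeding policy do at all horizons at once?*

**Main results.** For undirected, unweighted networks, the worst-case answer is a factor $\Theta(\log^{3/2}n)$. The lower bounds below hold for budgets $2\le k\le n^{1-\delta}$, with $\delta>0$ fixed, and use no complexity assumption.

- For fixed $\varepsilon>0$, every instance has a *portfolio* of $O(\log^{3/2}n/\sqrt\varepsilon)$ policies that contains a $(1-\varepsilon)$-optimal policy for each horizon (Proposition 1).
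- A randomized policy, computable in polynomial time, loses a factor $O(\log^{3/2}n)$. This is optimal up to a constant (Propositions 2 and 4).
- For deterministic policies, the logarithm of the best possible worst-case loss is
$$\Theta\Big(\log\log n+\min\Big\{\log n,\ \frac{\log^3 n}{k^2}\Big\}\Big).$$
For $k=\Omega(\log^{3/2}n)$ the loss itself is $\Theta(\log^{3/2}n)$ (Propositions 3 and 4).

We know of no earlier guarantee covering all horizons. The strongest published tool that we know for this purpose, an inequality of Sağlam [13], leads to $O(\log^2 n)$, as explained in Section 3.

The exponent has a simple explanation. There are $\Theta(\log n)$ relevant time scales. A peak of influence around time $t$ can be as narrow as $t/\sqrt{\log n}$ but, beyond polylogarithmic horizons, no narrower. Each scale therefore has room for about $\sqrt{\log n}$ peaks.

**Paper organization.** Section 2 defines the problem. Section 3 constructs portfolios, and Section 4 turns them into policies. Section 5 gives the lower bounds and Section 6 reviews related work. Full proofs are in the appendices.

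## 2. Model

Let $G=(V,E)$ be a simple undirected graph without isolated nodes. We write $A$ for its adjacency matrix, $D$ for the diagonal matrix of its degrees $d_u$, and $P=D^{-1}A$. The neighborhood of a set $S$ is $\mathcal N(S)$. Throughout, $n=|V|$ exceeds an absolute constant, and
$$K\equiv 2\ln n .$$

**Influence functions.** In each step, all nodes simultaneously copy the opinion of a uniformly random neighbor. If the set $T$ holds an opinion at time $0$, the expected number of nodes holding it at time $t$ is $\sum_{u\in T}w_u(t)$, where [4]
$$w_u(t)=\sum_{v\in V}P^t(v,u).$$

**The adaptive seeding model.** As in [8], we are given a core set $X\subseteq V$, a budget $k\ge2$ and probabilities $p_u$ for $u\in\mathcal N(X)$. A deterministic *policy* first chooses $S\subseteq X$. Each $u\in\mathcal N(S)$ then arrives independently with probability $p_u$. The policy sees the arrivals and rewards a subset $T$ of them, with $|S|+|T|\le k$. A randomized policy is a distribution over deterministic ones.

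A policy with marginals $q_u=\Pr[u\in T]$ has, at horizon $t$, the value
$$f_q(t)\equiv\sum_u q_uw_u(t).$$
Let $\mathrm{OPT}_k(t)$ be the largest value of any policy at horizon $t$. The *loss* of a policy is
$$\sup_{t\ge1}\ \mathrm{OPT}_k(t)/f_q(t).$$
The benchmark thus knows the horizon, and the policy does not know it in either stage.

**Basic bounds.** Reversibility gives $w_u(t)=\sum_vP^t(u,v)\,d_u/d_v\ge 1/n$, and clearly $w_u(t)\le n$. For a nonzero $q\in\mathbf R_+^V$, put $B=D^{-1/2}AD^{-1/2}$, $\alpha=D^{-1/2}\mathbf 1$ and $\beta=D^{1/2}q$. The matrix $B$ is symmetric and nonnegative, with operator norm $1$, and the Euclidean norms satisfy $\|\alpha\|\|\beta\|\le n\|q\|_1$. Hence for all $t,t'\ge0$,
$$f_q(t)=\langle\alpha,B^t\beta\rangle,\qquad \|\alpha\|\|\beta\|\le e^Kf_q(t),\qquad f_q(t')\le e^Kf_q(t).\tag{1}$$

## 3. Small Portfolios

This section concerns arbitrary nonzero vectors $q\ge 0$. It therefore applies to adaptive seeding, to standard influence maximization, and to any other constraint on the seeds. Proofs are in Appendix A.

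### 3.1 How Influence Varies in Time

Influence can oscillate with period two, as it does in a star, so we treat even and odd horizons separately. Within a parity class, it cannot decay quickly.

**Lemma 1.** *If $t'\ge t\ge1$ have the same parity, then $f_q(t')\ge f_q(t)\,e^{-K(t'-t)/t}$.*

This follows directly from Sağlam's inequality. We also need a second-order bound, which is easiest to prove in continuous time.

**Lemma 2.** *Let $M$ be a symmetric matrix with nonnegative off-diagonal entries, and let $a,b$ be nonnegative vectors. Put $g(t)=\langle b,e^{tM}a\rangle$. At every $t>0$ with $g(t)>0$,*
$$t^2(\ln g)''(t)+t(\ln g)'(t)\ \ge\ -\ln\frac{\|a\|\|b\|}{g(t)}.$$

To apply it, fix a parity $r\in\{0,1\}$ and average over a Poisson number of double steps:
$$g_q(s)\equiv\sum_{i\ge0}\frac{e^{-s}s^i}{i!}f_q(2i+r)=\big\langle B^r\alpha,\ e^{s(B^2-I)}\beta\big\rangle .$$
Let $\psi_q(\rho)=\ln g_q(e^\rho)$. Then for all real $\rho$,
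$$\psi_q''(\rho)\ge-K,\qquad |\psi_q'(\rho)|\le 3K/2.\tag{2}$$
The first bound is Lemma 2 combined with (1). It implies $\psi_q(\rho\pm1)\ge\psi_q(\rho)\pm\psi_q'(\rho)-K/2$. The second bound follows because, by (1), any two values of $\psi_q$ differ by at most $K$.

The averaging has almost no effect beyond polylogarithmic horizons, and almost nothing changes beyond polynomial ones.

**Lemma 3.** *Uniformly in $G$, $q$ and $r$:*

*(a) for integers $i\ge K^8$, $\ |\ln f_q(2i+r)-\ln g_q(i)|=O(K^{-2})$;*

*(b) for integers $i,i'\ge n^5$, $\ |\ln f_q(2i+r)-\ln f_q(2i'+r)|=O(n^2e^{-n})$.*

### 3.2 From Curvature to Portfolios

**Proposition 1.** *Let $\mathcal Q\subset\mathbf R_+^V$ be finite and nonempty, let $f^*(t)=\max_{q\in\mathcal Q}f_q(t)$, and let $K^{-1/2}\le\lambda\le K$. The horizons of each parity can be partitioned into $O(K^{3/2}/\sqrt\lambda)$ intervals, each of which has a single $q\in\mathcal Q$ with*
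$$f_q(t)\ge e^{-\lambda}f^*(t)\quad\text{for all $t$ in the interval.}$$
*The implied constant is absolute.*

By (2), the function $\max_q\psi_q(\rho)+K\rho^2$ is convex. The relevant range of $\rho$ has length $O(K)$, and the slope changes by $O(K^2)$ over it. Such a function is approximated within $\lambda$ by $O(\sqrt{K^3/\lambda})$ tangents, and each tangent supplies one policy.

Horizons too short for Lemma 3(a) are handled by Lemma 1, at a cost of $O(K/\lambda)$ policies per doubling of the horizon. Using Lemma 1 at all scales would give $O(K^2/\lambda)$ policies in total.

## 4. Algorithms

We now construct the policies. The algorithms run in polynomial time, which we have not tried to optimize. Proofs are in Appendix B.

### 4.1 A Randomized Policy

We start from a standard subroutine for a known horizon. Like the combinatorial algorithm of [8], it runs the greedy algorithm for each split of the budget. It evaluates the adaptive objective exactly, because we need the marginals.

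**Lemma 4.** *Given the weights $w(t)$, one can compute in polynomial time a deterministic policy of value at least $(1-1/e)\mathrm{OPT}_k(t)$, together with its marginals.*

**Algorithm 1** (portfolio with parameter $\lambda$)

1. For $t=1,\dots,2n^5+1$, compute $w(t)$ and apply Lemma 4. Let $\mathcal Q$ be the resulting set of policies.
2. Call $q\in\mathcal Q$ *good at $t$* if $f_q(t)\ge e^{-\lambda}\max_{q'\in\mathcal Q}f_{q'}(t)$.
3. For each parity, sweep through these horizons in increasing order. At the first uncovered one, select the policy that stays good for the longest run, and mark that run as covered.
4. Return the selected policies.

**Proposition 2.** *For $K^{-1/2}\le\lambda\le K$, Algorithm 1 returns at most $C_0K^{3/2}/\sqrt\lambda$ policies, where $C_0$ is an absolute constant. For each $t\ge1$, one of them has value at least $(1-1/e-o(1))e^{-\lambda}\mathrm{OPT}_k(t)$. In particular, for $\lambda=1$, choosing one of them uniformly at random has loss $O(\log^{3/2}n)$.*

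### 4.2 A Deterministic Policy

Instead of drawing one member of the portfolio, we can divide the budget among all of them. This requires that a small budget earn its share of the optimum.

**Lemma 5.** *For integers $1\le j\le k$ and every $t$, $\ \mathrm{OPT}_{2j}(t)\ge\frac{j}{6k}\mathrm{OPT}_k(t)$.*

**Proposition 3.** *One can compute in polynomial time a deterministic policy with loss*
$$O(\log^{3/2}n)\cdot\exp\Big(O\big(\min\{\log n,\ \log^3n/k^2\}\big)\Big).$$

## 5. Lower Bounds

We construct a network in which influence travels as a wave along a chain of levels. Different components carry waves of different speeds.

**The construction.** Let $L$ be a large integer and $N=2^{10L}$. For each $\tau\in\{8,8^2,\dots,8^L\}$, the graph $G_\tau$ has levels $-L,\dots,3L$, of sizes
$$n_i=\begin{cases}2^{2L}N& i=0,\\ N& L\le i\le 2L\quad\text{(the narrow levels)},\\ 2^LN&\text{otherwise.}\end{cases}$$
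Put $e_i=2^{i+4L}N$. Join levels $i$ and $i+1$ by a biregular bipartite graph with $e_i$ edges. Inside level $i$, add a regular graph that raises every degree to $\tau e_i/(2n_i)$. Let $H_L$ be the disjoint union of the graphs $G_\tau$.

In $G_\tau$, a random walk moves up a level with probability $2/\tau$ and down with probability $1/\tau$, except where it would leave the chain. Most nodes are in level $0$. At time $t$, as long as the wave has not reached the top, their opinions therefore come from levels near $t/\tau$. A node is very influential when this wave crosses its level and the level is narrow. This happens for some level at each horizon in
$$I_\tau\equiv[\,5\tau L/4,\ 7\tau L/4\,].$$

**Lemma 6.** *For large $L$, the graph $H_L$ exists and has at most $2^{13L}$ nodes. With $W=2^{2L}/\sqrt L$ and absolute constants $c,C>0$:*

*(a) for each horizon $t\in\bigcup_\tau I_\tau$, some node has $w_u(t)\ge cW$;*

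*(b) each node $u$ has a time $t_u>0$ such that for all $t\ge1$,*
$$w_u(t)\le CW\exp\big(-cL\min\{1,\ \ln^2(t/t_u)\}\big).$$

**Proposition 4.** *Fix $\delta\in(0,1)$. For every large $n$ there is an $n$-node instance, with $X=V$ and all $p_u=1$, on which the following hold for every budget $2\le k\le n^{1-\delta}$. The implied constants depend only on $\delta$.*

*(a) Every randomized policy has loss $\Omega(\log^{3/2}n)$.*

*(b) For any $m$ deterministic policies, there is a horizon $t$ at which each has value at most*
$$O(1)\cdot\exp\Big(-\Omega\big(\min\{\log n,\ \log^3n/(km)^2\}\big)\Big)\cdot \mathrm{OPT}_k(t).$$

The proofs are in Appendix C. Part (a) matches Proposition 2. Together with part (b) for $m=1$, it gives the deterministic lower bound stated in the introduction. Part (b) for $k=2$ shows that the dependence on $\lambda$ in Proposition 1 is optimal, from $\lambda=1$ up to a small constant times $\log n$.

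## 6. Related work

Adaptive seeding was introduced by Seeman and Singer [15]. Horel and Singer [8] treated linear influence, and Badanidiyuru et al. [1] treated general submodular influence. The proof of Lemma 5 is in the spirit of the block decomposition in [1]. In all these works the influence function is known.

Even-Dar and Shapira [4] solved influence maximization in the voter model for a given horizon and in the long run. Brede, Restocchi and Stein [2] studied how the best strategy depends on the horizon. Saha et al. [14] observed, in a related opinion model, that seed sets for different horizons can differ substantially.

Robust influence maximization [7, 3, 9] seeks the best compromise among several influence functions. Our results bound how good that compromise is for the voter model, compared with the optimum of each function separately. We borrow the term *portfolio* from Gupta, Moondra and Singh [6].

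Sağlam [13] proved the inequality behind Lemma 1, established a form of near log-convexity in discrete time, and proposed a continuous-time analogue. Lemma 2 is a statement of this kind. We prove it for use as a tool and claim no priority for it. Its proof runs an argument in the style of Li and Yau [11] along an entropic interpolation [10], and bounds currents by entropy production as in thermodynamic uncertainty relations [5]. Approximating a convex function within $\lambda$ by $O(\lambda^{-1/2})$ tangents is classical.

Norris, Peres and Zhai [12] showed that $\sum_u\sup_tP^t(v,u)=O(\log n)$. They also gave graphs on which a hitting time is concentrated in a window of relative width $1/\sqrt{\log n}$. Each component in Section 5 exploits the same kind of concentration.

## Appendix A. Portfolio Proofs

**Proof of Lemma 1.** Theorem 1.3 of [13] states that for a symmetric nonnegative matrix $B$, nonnegative unit vectors $x,y$, and positive integers $t'\ge t$ of the same parity,
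$$\langle x,B^{t'}y\rangle^t\ge\langle x,B^ty\rangle^{t'}.$$
Apply it to $x=\alpha/\|\alpha\|$ and $y=\beta/\|\beta\|$. By (1), $\langle x,B^ty\rangle\ge e^{-K}$, so
$$f_q(t')/f_q(t)\ge\langle x,B^ty\rangle^{(t'-t)/t}\ge e^{-K(t'-t)/t}.\qquad\blacksquare$$

**Proof of Lemma 2.** By continuity we may assume that $a$ and $b$ are strictly positive. Fix $t$, and write $g,g',g''$ for the values at $t$. For $s\in[0,t]$, the vectors $a_s=e^{sM}a$ and $b_s=e^{(t-s)M}b$ are positive. Define, coordinatewise,
$$\nu_s=\frac{a_sb_s}{g},\qquad h_s=\frac{Ma_s}{a_s},\qquad \varphi_s=\ln\frac{a_s}{b_s},$$
and for $x\ne y$ let $J_s(x,y)=M(x,y)b_s(x)a_s(y)/g\ge0$. The vector $\nu_s$ is a probability distribution. Dropping the subscript $s$, differentiation gives
$$\partial_s\nu(x)=\sum_{y\ne x}\big(J(x,y)-J(y,x)\big),\qquad \nu(x)\,\partial_sh(x)=\sum_{y\ne x}J(x,y)\big(h(y)-h(x)\big).\tag{3}$$
Define three sums over ordered pairs $x\neq y$:
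$$\begin{aligned}U(s)&=\sum J(x,y)\big(h(y)-h(x)\big),\\ \Gamma(s)&=\sum J(x,y)\big(h(y)-h(x)\big)^2,\\ \sigma(s)&=\sum J(x,y)\big(\varphi(y)-\varphi(x)\big).\end{aligned}$$

*Step 1: $U$ bounds the second derivative.* Since $\partial_sh+h^2=M^2a_s/a_s$, (3) gives $U=g''/g-\sum_x\nu h^2$. Also $\sum_x\nu h=g'/g$. By Jensen's inequality, $(\ln g)''(t)\ge U(s)$ for every $s$. Differentiating the expression for $U$ and using (3) again,
$$U'=-\sum J(x,y)\Big[h(x)^2-h(y)^2+2h(x)\big(h(y)-h(x)\big)\Big]=\Gamma.$$

*Step 2: a differential inequality.* For each unordered pair with $M(x,y)>0$, write $J=J(x,y)$, $\bar J=J(y,x)$ and $\Delta=h(y)-h(x)$. Symmetry of $M$ gives $\ln(J/\bar J)=\varphi(y)-\varphi(x)$. Summing over these pairs,
$$U=\sum(J-\bar J)\Delta,\qquad \Gamma=\sum(J+\bar J)\Delta^2,\qquad \sigma=\sum(J-\bar J)\ln\frac J{\bar J}\ \ge\ 2\sum\frac{(J-\bar J)^2}{J+\bar J}.$$
By Cauchy–Schwarz, $U^2\le\Gamma\sigma/2$, and so $2s|U|\le s^2\Gamma+\sigma/2$. Hence $(s^2U)'\ge-\sigma/2$, and
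$$t^2(\ln g)''(t)\ge t^2U(t)\ge-\frac12\int_0^t\sigma(s)\,ds.\tag{4}$$

*Step 3: the integral.* We have $\partial_s\varphi=Ma_s/a_s+Mb_s/b_s$, so (3) gives $\frac{d}{ds}\sum_x\nu\varphi=-\sigma+2g'/g$. Jensen's inequality at the two endpoints gives
$$\sum_x\nu_0\varphi_0\le\ln\frac{\|a\|^2}{g},\qquad-\sum_x\nu_t\varphi_t\le\ln\frac{\|b\|^2}{g}.$$
Therefore $\int_0^t\sigma\le2tg'/g+2\ln(\|a\|\|b\|/g)$. Substituting in (4) proves the lemma. ∎

**Proof of Lemma 3.** (a) Let $h=K\sqrt i\le i/4$ and $\gamma=Kh/i\le K^{-2}$. A Poisson variable $\Pi$ with mean $s\in\{i-h,i+h\}$ satisfies
$$\Pr[|\Pi-s|>h]\le2e^{-h^2/(2(s+h))}\le2e^{-K^2/3}\equiv\eta.$$
For $s=i+h$, we thus have $\Pi\in[i,i+2h]$ except with probability $\eta$. Lemma 1 gives
$$g_q(i+h)\ge(1-\eta)e^{-2\gamma}f_q(2i+r).$$
For $s=i-h$, we have $\Pi\in[i-2h,i]\subseteq[i/2,i]$ except with probability $\eta$. Using Lemma 1 on this event and (1) outside it,
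$$g_q(i-h)\le\big(e^{4\gamma}+\eta e^K\big)f_q(2i+r).$$
By (2), $|\ln g_q(i\pm h)-\ln g_q(i)|\le2\gamma$. Since $\eta e^K=O(K^{-2})$, the claim follows.

(b) The matrices $B^2$ and $P^2$ have the same eigenvalues, all in $[0,1]$. The chain $P^2$ is reversible, with conductances $\kappa(x,y)=d_xP^2(x,y)$, and each nonzero conductance is at least $1/n$.

Let $\xi$ be a real eigenvector of $P^2$ with eigenvalue $\mu<1$, scaled so that $\max|\xi|=\xi(x_0)=1$. The sum of $d_x\xi(x)$ over the communicating class of $x_0$ is zero. So a path of fewer than $n$ steps of $P^2$ leads from $x_0$ to a node where $\xi<0$. Cauchy–Schwarz along this path gives
$$(1-\mu)n^2\ge(1-\mu)\sum_xd_x\xi(x)^2=\sum_{\{x,y\}}\kappa(x,y)\big(\xi(x)-\xi(y)\big)^2\ge n^{-2}.$$
Thus $\mu\le1-n^{-4}$. For $i\ge n^5$, the value $f_q(2i+r)$ therefore differs from its limit by at most $\|\alpha\|\|\beta\|e^{-n}\le n^2e^{-n}f_q(2i+r)$. ∎

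**Proof of Proposition 1.** We may assume $0\notin\mathcal Q$. Fix $r$ and write the horizons as $t=2i+r\ge1$.

*Short horizons: $i<K^8$.* Let $\Lambda(t)=2K\sum_s1/s$, where the sum is over $1\le s<t$ with the parity of $t$. By Lemma 1, each $\ln f_q+\Lambda$ is nondecreasing along the parity class. Hence so is $\Theta\equiv\ln f^*+\Lambda$. By (1), $\Theta$ increases by $O(K\log K)$ over this range.

Group the horizons by the value of $\lfloor\Theta(t)/\lambda\rfloor$. Each group is an interval. If $q$ is optimal at the first horizon $t_0$ of a group, then throughout the group
$$\ln f_q(t)+\Lambda(t)\ge\Theta(t_0)>\Theta(t)-\lambda,$$
as required. There are $O(1+K\log K/\lambda)$ groups. This is $O(K^{3/2}/\sqrt\lambda)$ for $K^{-1/2}\le\lambda\le K$.

*Intermediate horizons: $K^8\le i\le n^5$.* Let $\Psi_q(\rho)=\psi_q(\rho)+K\rho^2$ and $\Psi=\max_q\Psi_q$. By (2), $\Psi_q''\ge K$. For each $i$, choose $q^i\in\mathcal Q$ maximizing $g_q(i)$, and let $\theta_i=\Psi_{q^i}'(\ln i)$. For $j>i$ and $\Delta=\ln(j/i)$, we have
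$$\Psi_{q^i}(\ln j)\ge\Psi(\ln i)+\theta_i\Delta+K\Delta^2/2,$$
$$\Psi(\ln i)\ge\Psi_{q^j}(\ln i)\ge\Psi(\ln j)-\theta_j\Delta+K\Delta^2/2.$$
Together these give
$$0\le\Psi(\ln j)-\Psi_{q^i}(\ln j)\le(\theta_j-\theta_i)\Delta-K\Delta^2\le\frac{(\theta_j-\theta_i)^2}{4K}.\tag{5}$$
In particular, $\theta_i$ increases with $i$. By (2) and $\ln i\le5K/2$, it stays in $[-3K/2,\ 3K/2+5K^2]$.

Group the horizons by the value of $\lfloor\theta_i/\sqrt{K\lambda}\rfloor$. This gives $O(K^{3/2}/\sqrt\lambda)$ intervals. In each, use the vector $q^i$ of its first index $i$. For every $j$ in the interval, (5) and Lemma 3(a) give
$$\ln f^*(2j+r)-\ln f_{q^i}(2j+r)\le\lambda/4+O(K^{-2})\le\lambda/2 .$$

*Long horizons: $i>n^5$.* Append these to the last interval. By Lemma 3(b), the error grows by $O(n^2e^{-n})\le\lambda/2$. ∎

## Appendix B. Algorithms Proofs

**Proof of Lemma 4.** We may assume $k\le2n$. Draw the set $R$ of arrivals in advance on all of $\mathcal N(X)$. With a second-stage budget $j$, the best value obtainable from $S$ is
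$$A_j(S)=\mathbb E\int_0^\infty\min\big\{j,\ |\{u\in R\cap\mathcal N(S):w_u(t)>x\}|\big\}\,dx.$$
The integrand is a truncated coverage function of $S$, so $A_j$ is monotone and submodular, with $A_j(\emptyset)=0$.

Order the nodes by decreasing weight. The value $A_j(S)$ is attained by rewarding the first $j$ arrivals in this order. A node $u\in\mathcal N(S)$ is then rewarded with probability $p_u$ times the probability that fewer than $j$ earlier nodes of $\mathcal N(S)$ arrive. Dynamic programming computes these marginals exactly, and hence $A_j(S)$.

The greedy algorithm maximizes such a function under a cardinality constraint within a factor $1-1/e$ [16]. Run it with the constraint $|S|\le k-j$ for each $1\le j<k$, and keep the best result. ∎

**Proof of Proposition 2.** There are polynomially many horizons, and the weights have polynomial bit length, so the algorithm runs in polynomial time.

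Apply Proposition 1 to $\mathcal Q$. Each run chosen by the sweep reaches at least the end of the interval containing its starting point, or the last horizon considered. So the number of selected policies is at most the number of intervals.

For $t\le2n^5+1$, some selected policy is good at $t$. By Lemma 4, its value is at least $(1-1/e)e^{-\lambda}\mathrm{OPT}_k(t)$. Larger horizons are covered by Lemma 3(b), which applies to every policy and hence also to $\mathrm{OPT}_k$. ∎

**Proof of Lemma 5.** Let an optimal deterministic policy have first stage $S$ and marginals $q$. Then $q_u\le p_u$ and $|S|+\sum_uq_u\le k$. Assign each $u\in\mathcal N(S)$ to one adjacent *parent* in $S$.

On a line, lay out for each parent a segment of length $1/2$, followed by a segment of length $q_u$ for each node $u$ assigned to it. Cut the line into at most $\lceil 2k/j\rceil\le3k/j$ pieces of length at most $j/2$. For a given piece, let $q'_u$ be the length of $u$'s segment inside it. Some piece satisfies $f_{q'}(t)\ge\frac j{3k}\mathrm{OPT}_k(t)$.

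Suppose that the nodes with $q'_u>0$ have $\ell$ parents. The piece then contains $\ell-1$ whole parent segments and some further length. So $(\ell-1)/2<j/2$, that is, $\ell\le j$.

Seed these parents. Mark each arriving $u$ with $q'_u>0$ independently with probability $q'_u/p_u$, and reward the marked nodes if there are at most $j$ of them. Node $u$ is marked with probability $q'_u$. Given this, Markov's inequality shows that fewer than $j$ other nodes are marked with probability at least $1/2$. This policy has budget $2j$ and value at least $f_{q'}(t)/2$. ∎

**Proof of Proposition 3.** Let $\lambda=\max\{1,\ 4C_0^2K^3/k^2\}$.

If $\lambda>K$, use the policy of Lemma 4 for $t=1$. By (1) its loss is $O(e^{2K})$, which is within the claimed bound.

Otherwise, let $m=C_0K^{3/2}/\sqrt\lambda\le k/2$ and $j=\lfloor k/(2m)\rfloor\ge k/(4m)$. Run Algorithm 1 with budget $2j$, and execute all the returned policies together. That is, seed the union of their first stages, show each policy the arrivals in its own neighborhood, and reward the union of their choices.

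This uses a budget of at most $2jm\le k$. At each horizon, the value is at least that of the best member. By Proposition 2 and Lemma 5, it is $\Omega(e^{-\lambda}/m)\cdot\mathrm{OPT}_k(t)$. ∎

## Appendix C. Lower Bound Proofs

In this appendix, $c$ and $C$ are positive absolute constants that may change from line to line.

**Proof of Lemma 6.** *Existence.* Let $a\le b$ be the sizes of levels $i$ and $i+1$, in either order. The numbers $a,b,e_i$ are powers of two, with $b\le e_i\le N^2\le ab$. Join each $y\in\mathbb Z_b$ to $y,y+1,\dots,y+e_i/b-1$ modulo $a$. This is a simple biregular graph with $e_i$ edges.

A node of level $i$ now has degree at most $3e_i/(2n_i)$. Its target degree $\tau e_i/(2n_i)$ is a larger integer, and is at most $2^{10L-1}<n_i$. Since $n_i$ is even, the required regular graph inside the level exists. The total number of nodes is at most $L(2^{12L}+4L2^{11L})\le2^{13L}$.

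*Reduction to a walk on the integers.* Fix $\tau$. Let $Z_t$ be the walk on $\mathbb Z$ that starts at $0$, moves up with probability $2/\tau$, moves down with probability $1/\tau$, and otherwise stays. The level $Y_t$ of a random walk on $G_\tau$ follows the same rule, with moves out of $[-L,3L]$ suppressed.

By induction on $t$, the weights are constant on each level. So for $u$ in level $i$,
$$w_u(t)=\frac1{n_i}\sum_jn_j\Pr[Y_t=i\mid Y_0=j].\tag{6}$$

Start $Y$ at $0$, and couple it with $Z$ until they reach $-L$ or $3L$. Since $2^{-Z_t}$ is a martingale, they reach $-L$ first with probability at most $2^{-L}$. Both chains are reversible for the measure $2^i$. Hence, started at $3L$, either one is at a given level $i\le2L$ after any given number of steps with probability at most $2^{i-3L}\le2^{-L}$. For narrow $i$ and all $t$, it follows that
$$\big|\Pr[Y_t=i\mid Y_0=0]-\Pr[Z_t=i]\big|\le2^{1-L}.$$
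The levels other than $0$ contain at most $4L2^LN$ nodes in total. Therefore (6) gives
$$2^{-2L}w_u(t)=\begin{cases}\Pr[Z_t=i]+O(L2^{-L})&\text{if $u$ is in a narrow level $i$},\\ O(L2^{-L})&\text{otherwise.}\end{cases}\tag{7}$$

*Part (a).* The variable $Z_t$ has mean $\mu=t/\tau$ and variance at most $3\mu$. For $t\in I_\tau$, Chebyshev's inequality gives $|Z_t-\mu|\le4\sqrt L$ with probability at least $1/2$. This range contains at most $8\sqrt L+1$ levels, all narrow when $L$ is large. One of them has probability at least $c/\sqrt L$, and (7) gives the claim.

*Part (b).* For small $c$, the error terms in (7) are at most $CL^{-1/2}e^{-cL}$. So any $t_u$ works for nodes outside the narrow levels. For $u$ in a narrow level $i$, set $t_u=\tau i$ and $x=|i-\mu|$. We claim that
$$\Pr[Z_t=i]\le CL^{-1/2}\exp\big(-c\min\{L,\ x^2/L\}\big).\tag{8}$$

Since $\mu\le2L+x$, Bernstein's inequality gives, for every $s\le t$,
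$$\Pr\big[|Z_s-s/\tau|\ge x/2\big]\le2\exp\Big(-\frac{x^2/4}{6\mu+x}\Big)\le2\exp\big(-c\min\{L,\ x^2/L\}\big).\tag{9}$$
If $\mu<L/2$, then $x\ge L/2$. The bound (9) with $s=t$ is then $2e^{-cL}$, which implies (8).

Now suppose $\mu\ge L/2$. Two independent steps of $Z$ differ by exactly $1$ with probability at least $3/\tau$. So the characteristic function $\chi$ of a step satisfies $|\chi(\theta)|^2\le1-(3/\tau)(1-\cos\theta)$. By Fourier inversion,
$$\max_j\Pr[Z_s=j]\le\frac1{2\pi}\int_{-\pi}^{\pi}|\chi(\theta)|^s\,d\theta\le C\sqrt{\tau/s}.$$
Split the walk into two independent parts of $\lfloor t/2\rfloor$ and $\lceil t/2\rceil$ steps. If $Z_t=i$, one part deviates from its mean by at least $x/2$. Given the value of that part, the other takes the one required value with probability at most $C/\sqrt L$. Together with (9), this proves (8).

Finally, $x\ge L|1-t/t_u|$, and $\min\{1,|1-y|\}\ge\frac12\min\{1,|\ln y|\}$ for all $y>0$. So (7) and (8) give part (b). ∎

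**Proof of Proposition 4.** Let $L=\lfloor(\delta/14)\log_2n\rfloor$. Take as many disjoint copies of $H_L$ as fit in $n-3$ nodes, and put a cycle on the remaining nodes. For large $n$ there are at least $n^{1-\delta}\ge k$ copies. The nodes of the cycle always have weight $1$, so they also satisfy Lemma 6(b).

For $t\in\bigcup_\tau I_\tau$, we can reward the node given by Lemma 6(a) in each of $\lfloor k/2\rfloor$ copies, after seeding one neighbor of each. Thus $\mathrm{OPT}_k(t)\ge ckW$. Every policy has $\sum_uq_u\le k$, and at these horizons Lemma 6(b) gives
$$\frac{f_q(t)}{\mathrm{OPT}_k(t)}\le\frac Ck\sum_uq_u\exp\big(-cL\min\{1,\ \ln^2(t/t_u)\}\big).\tag{10}$$

On a logarithmic scale, the $L$ intervals $I_\tau$ have length greater than $1/3$ and are more than $1$ apart. Their endpoints are integers, and consecutive integers in them are at most $1/L$ apart. So for each $z\in[L^{-1/2},1]$, there is a set $\mathcal T_z$ of $\lceil L/(6z)\rceil$ horizons in $\bigcup_\tau I_\tau$ whose logarithms are pairwise at least $z$ apart.

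(a) Take $z=L^{-1/2}$. For every node $u$,
$$\sum_{t\in\mathcal T_z}\exp\big(-cL\min\{1,\ \ln^2(t/t_u)\}\big)\le2\sum_{j\ge0}e^{-cj^2}+|\mathcal T_z|e^{-cL}=O(1).$$
The ratios in (10) therefore sum to $O(1)$ over at least $L^{3/2}/6$ horizons. One of them is $O(L^{-3/2})$.

(b) Since all $p_u=1$, the $m$ policies reward fixed sets, containing at most $km$ nodes in total. Let $z=\min\{1,\ L/(12km)\}$. If $z<L^{-1/2}$, then $L^3/(km)^2\le144$ and the claim is trivial.

Otherwise $|\mathcal T_z|\ge2km$. Each rewarded node $u$ satisfies $|\ln(t/t_u)|<z/2$ for at most one $t\in\mathcal T_z$. Hence some $t\in\mathcal T_z$ has $|\ln(t/t_u)|\ge z/2$ for all rewarded nodes. At this horizon, (10) is at most $Ce^{-cLz^2}$ for each of the $m$ policies. Since $Lz^2=\Theta(\min\{L,\ L^3/(km)^2\})$, the claim follows. ∎
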